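# The coverage cost of an active covariate in Bootstrap confidence intervals for the LASSO, and how to remove it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much coverage accuracy a Bootstrap confidence interval based on the LASSO loses for each active covariate. Das, Chatterjee and Lahiri (*Bernoulli* **32** (2026) 2865–2893) state that, under variable selection consistency, the symmetric Residual Bootstrap interval has coverage error $O(n^{-2})$, where $n$ is the sample size and the number $p_0$ of active covariates may be almost $\sqrt n$. We show that the error is in general of exact order $p_0/n^2$, and we find the constant. Their rate is thus correct for bounded $p_0$, but it can fail under their assumptions when $p_0\to\infty$. The reason is that least squares residuals have less skewness and excess kurtosis than the errors. We then change the resampling probabilities by explicit factors $1+O(p_0/n)$ and prove that the resulting interval has coverage error $O(n^{-2})$. Both results hold for all $p_0=o(n/\log n)$, and the total number of covariates may grow exponentially. They rest on an Edgeworth expansion, with remainder $O(n^{-2})$, for the studentized pivot and its Bootstrap version.

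*Keywords:* Bootstrap; coverage error; Edgeworth expansion; LASSO; many regressors; symmetric confidence interval

## 1. Introduction

Let the responses follow the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with non-random $x_i\in\mathbb R^p$. The errors are independent and identically distributed (iid), with mean zero, variance $\sigma^2$, skewness $\gamma$ and excess kurtosis $\kappa$. We take the active set $\mathcal A=\{j:\beta_j\ne0\}$ to be $\{1,\dots,p_0\}$. The LASSO estimator (cf. Tibshirani (1996)) is
$$\hat\beta_n=\arg\min_t\Big\{\sum_{i=1}^n(y_i-x_i't)^2+\lambda_n\sum_{j=1}^p|t_j|\Big\}. \tag{1.2}$$
Our object is a confidence interval (CI) for $\theta_n=D_n\beta$, where $D_n$ is a known row vector.

A penalty large enough for variable selection consistency (VSC) makes the bias of $\hat\beta_n$ dominate its standard error (cf. Lahiri (2021)). Das, Chatterjee and Lahiri (2026), hereafter DCL, showed that the Residual Bootstrap (RB), centered at the post-LASSO least squares estimator, reproduces this bias. Their Theorem 6 states that the symmetric RB interval built on a bias corrected pivot has coverage error $O(n^{-2})$. This is the rate found by Hall (1988) in fixed dimension.

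Neither $p$ nor $p_0$ appears in that rate. The absence of $p$ is to be expected, since the inactive covariates are discarded with overwhelming probability. The active covariates, however, are all fitted, and each of them alters the residuals that are resampled. What does one active covariate cost?

We show that it costs a computable multiple of $n^{-2}$. Suppose that $p_0\to\infty$, that the leverages tend to zero and that $\theta_n$ does not involve the intercept. Then the symmetric RB interval of level $1-\alpha$ has coverage
$$1-\alpha+\frac{p_0}{n^2}\,\phi(z)\Big\{\frac{\kappa(3-\bar a_4)}{6}(z^3-3z)-\frac{\gamma^2\bar a_3^2}{12}(z^5-10z^3+15z)+o(1)\Big\}. \tag{1.3}$$
Here $\Phi(z)=1-\alpha/2$, and $\bar a_3,\bar a_4$ are the standardized third and fourth moments of the least squares weights for $\theta_n$. For every $c\in(0,1/2)$ we exhibit a model that satisfies the assumptions of DCL and has coverage error of exact order $n^{c-2}$.

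We next show that the cost can be removed. We keep the estimator, the residuals and the pivot, and resample with slightly unequal probabilities obtained from five linear equations. The symmetric interval then has coverage error $O(n^{-2})$ whenever $p_0=o(n/\log n)$. This range is much wider than the range $p_0=o(n^{1/2}(\log n)^{-3/2})$ of DCL. For Gaussian designs with $p\ge n$, sign recovery by the LASSO itself requires $p_0=O(n/\log n)$ (cf. Wainwright (2009)).

We close with the related literature. Higher order theory for the RB with a fixed number of regressors is due to Hall (1988, 1989, 1992) and Navidi (1989). Second order results for the Adaptive LASSO are in Chatterjee and Lahiri (2013) and Das, Gregory and Lahiri (2019). The Bootstrap with many regressors was studied by Bickel and Freedman (1983), Mammen (1993), El Karoui and Purdom (2018) and Richard (2019), at orders of accuracy well short of $n^{-2}$. Koike (2024) expands Bootstrap coverage for maxima of high dimensional means. Lei and Bickel (2021) and Wen, Wang and Wang (2025) obtain tests valid in finite samples, using statistics other than the studentized least squares estimator. We know of no earlier valid expansion of the present pivot to order $n^{-2}$ with $p_0$ close to $n$.

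It is classical that residuals look more normal than errors. The moment corrections used below go back to Anscombe (1961), and Mammen (1996) analyzed the bias of the residual empirical distribution in growing dimension. Reweighting a sample to meet moment constraints is the idea of Deville and Särndal (1992) and Hall and Presnell (1999). Our proofs use the parity argument of Hall (1988), and the first part of Lemma 2 adapts a conditioning argument from the theory of U-statistics (cf. Bickel, Götze and van Zwet (1986)).

Section 2 describes the two Bootstrap methods and Section 3 lists the assumptions. Section 4 gives the Edgeworth expansion and Section 5 the results on CIs. All proofs are in Section 6.

## 2. Description of the Bootstrap methods

Let $X$ be the design matrix, $X_1$ its active columns, $C_n=n^{-1}X'X$ and $C_{11}=n^{-1}X_1'X_1$. Let $C_{21}$ be the block of $C_n$ below $C_{11}$, and let $D^{(1)}$ be the active part of $D_n$. Put
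$$H=X_1(X_1'X_1)^{-1}X_1',\qquad M=I-H,\qquad m=n-p_0.$$
A hat on these symbols means that $\mathcal A$ is replaced by the support $\hat{\mathcal A}$ of $\hat\beta_n$. Statistics that are undefined, because of a singular matrix or a zero denominator, are set to zero.

### 2.1. Residual Bootstrap

This is the construction of DCL. Let $\check\beta_n$ be the least squares estimator on $\hat{\mathcal A}$, and let $\hat s$ be its sign vector on $\hat{\mathcal A}$. Write its centered residuals as $\hat\sigma_nr_1,\dots,\hat\sigma_nr_n$, where $n^{-1}\sum r_i^2=1$. The bias corrected pivot is
$$\breve R_n=\frac{\sqrt n(D_n\hat\beta_n-\theta_n)-\dot b_n}{\hat\sigma_n},\qquad \dot b_n=-\frac{\lambda_n}{2\sqrt n}\hat D^{(1)}\hat C_{11}^{-1}\hat s .$$

Draw $\epsilon_1^*,\dots,\epsilon_n^*$ independently and uniformly from $\{\hat\sigma_nr_i\}$. Put $y_i^*=x_i'\check\beta_n+\epsilon_i^*$, and let $\hat\beta_n^*$ solve (1.2) for these responses. Let $\dot\beta_n^*$ be $\hat\beta_n^*$ with $(\lambda_n/2n)\hat C_{11}^{-1}\hat s$ added to its coordinates in $\hat{\mathcal A}$. The Bootstrap pivot is
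$$\breve R_n^*=\frac{\sqrt nD_n(\hat\beta_n^*-\check\beta_n)-\dot b_n}{\sigma_n^*},\qquad \sigma_n^{*2}=n^{-1}\sum_i(y_i^*-x_i'\dot\beta_n^*)^2 .$$

Fix $\alpha\in(0,1)$. The symmetric interval $I_n$ consists of the values of $\theta_n$ for which $|\breve R_n|$ is at most the conditional $(1-\alpha)$-quantile of $|\breve R_n^*|$. The one-sided interval $J_n$ is defined in the same way without the absolute values.

### 2.2. Reweighted Residual Bootstrap

Define the design constants
$$\rho_k=\frac1n\Big(\frac nm\Big)^{k/2}\sum_{i,j}M_{ij}^k\quad(k=3,4),\qquad \nu=\frac n{m^2}\sum_iM_{ii}^2-1 . \tag{2.1}$$
The raw and corrected estimators of $\gamma$ and $\kappa$ are
$$\hat\gamma=\frac1n\sum r_i^3,\qquad \hat\kappa=\frac1n\sum r_i^4-3,\qquad \tilde\gamma=\frac{\hat\gamma}{\hat\rho_3},\qquad \tilde\kappa=\frac{\hat\kappa-3\hat\nu}{\hat\rho_4}.$$
With $\mathbf r_i=(1,r_i,r_i^2,r_i^3,r_i^4)'$ and $G=n^{-1}\sum_i\mathbf r_i\mathbf r_i'/(1+r_i^4)$, put
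$$\pi_i=\frac1n\Big\{1+\frac{\mathbf r_i'G^{-1}(0,0,0,\tilde\gamma-\hat\gamma,\tilde\kappa-\hat\kappa)'}{1+r_i^4}\Big\}. \tag{2.2}$$
By construction, $\sum_i\pi_i\mathbf r_i=(1,0,1,\tilde\gamma,\tilde\kappa+3)'$. If some $\pi_i$ is negative or undefined, use $\pi_i\equiv1/n$ instead.

The reweighted RB draws the value $\hat\sigma_nr_i$ with probability $\pi_i$ and is otherwise identical to the RB. We denote its intervals by $\tilde I_n$ and $\tilde J_n$.

## 3. Assumptions

Let $s$ be the sign vector of the active coefficients. Let $a=(a_1,\dots,a_n)'$ be the unit vector in the direction of $X_1C_{11}^{-1}D^{(1)\prime}$, so that $Ma=0$. Put $\bar a_k=n^{-1}\sum_i(\sqrt n\,a_i)^k$.

We assume that $p\ge2$, and that the following conditions hold for all large $n$, with constants $\eta\in(0,1)$, $\delta>0$ and $K<\infty$. Here $K_n=n^\delta(\log p)^{1/2}$.

**(A.1)** $\|C_{21}C_{11}^{-1}s\|_\infty\le1-\eta$.

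**(A.2)** The first column of $X_1$ is $(1,\dots,1)'$. The matrix $C_{11}$ is nonsingular, and the diagonal entries of $C_n$ and $C_{11}^{-1}$ are at most $K$.

**(A.3)** $D^{(1)}\neq0$ and $\bar a_6\le K$.

**(A.4)** $\lambda_n\ge\sqrt nK_n$ and $\min_{j\in\mathcal A}|\beta_j|\ge(\lambda_n/2n)\|C_{11}^{-1}s\|_\infty+2K_n/\sqrt n$.

**(A.5)** The law of $\epsilon_1$ does not depend on $n$ and has finite moments of all orders. Moreover,
$$\limsup_{|u|\to\infty}\Big|\mathbb E\exp\Big(i\sum_{k=1}^4u_k\epsilon_1^k\Big)\Big|<1.$$

**(A.6)** $p_0\log n/n\to0$.

Assumption (A.1) is the strong irrepresentable condition of Zhao and Yu (2006). Together with (A.2) and (A.4), it gives VSC for the data and for the resamples. The dimension $p$ enters only through $K_n$, so it may grow exponentially although no moment generating function is assumed. The intercept in (A.2) ensures that the residuals are already centered.

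Assumption (A.3) follows from the design conditions of DCL. Cramér's condition in (A.5) holds whenever the error law has an absolutely continuous component (cf. Bhattacharya and Ghosh (1978)). The intercept, (A.5) and the factor $n^\delta$ in (A.4) go beyond what DCL require for polynomially growing $p$, while (A.6) is much weaker than their condition on $p_0$. We make no assumption on the individual leverages $H_{ii}$.

## 4. Edgeworth expansion of the studentized pivot

Put $\varsigma_n^2=(n/m)D^{(1)}C_{11}^{-1}D^{(1)\prime}$ and
$$A_0=\frac{\sum M_{jj}^2}{m^2},\quad A_1=\frac{\sum M_{jj}a_j}{m},\quad A_2=\frac{\sum M_{jj}a_j^2}{m},\quad A_3=\sum a_j^3,\quad A_4=\sum a_j^4.$$
Then $A_1,A_3=O(n^{-1/2})$ and $A_0,A_2,A_4=O(n^{-1})$. Define
$$\begin{aligned}
q_1(x)&=\tfrac12A_1x^2-\tfrac16A_3(x^2-1),\\
q_2(x)&=-\tfrac1{24}A_4(x^3-3x)+\tfrac14A_2(x^3-x)-\tfrac18A_0(x^3+x),\\
q_3(x)&=-\tfrac1{72}A_3^2(x^5-10x^3+15x)+\tfrac1{12}A_1A_3(x^5-6x^3+3x)-\tfrac18A_1^2(x^5-2x^3-x),\\
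Q(x;\gamma,\kappa)&=-\frac{x^3+x}{4m}+\kappa q_2(x)+\gamma^2q_3(x).
\end{aligned}$$

**Theorem 1.** *Suppose that (A.1)–(A.6) hold. Then, uniformly for $x$ in compact sets,*
$$\mathbb P(\breve R_n\le\varsigma_nx)=\Phi(x)+\phi(x)\big\{\gamma q_1(x)+Q(x;\gamma,\kappa)+n^{-3/2}q_4(x)\big\}+O(n^{-2}),$$
*where $q_4$ is an even polynomial with bounded degree and coefficients.*

The remainder does not grow with $p_0$. For the sample mean, $q_1$, $q_2$ and $q_3$ reduce to $(2x^2+1)/(6\sqrt n)$, $(x^3-3x)/(12n)$ and $-(x^5+2x^3-3x)/(18n)$. These are the classical polynomials for Student's statistic (cf. Hall (1992)).

## 5. Bootstrap confidence intervals

### 5.1. Results on symmetric CIs based on the RB

**Theorem 2.** *Suppose that (A.1)–(A.6) hold, and let $\Phi(z)=1-\alpha/2$. Then*
$$\mathbb P(\theta_n\in I_n)=1-\alpha+2\phi(z)\Big[\{(1-\rho_4)\kappa-3\nu\}q_2(z)+(1-\rho_3^2)\gamma^2q_3(z)\Big]+O(n^{-2}).$$
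*In particular, the coverage error is $O(p_0/n^2)$.*

**Corollary 1.** *Suppose in addition that $p_0\to\infty$, that $\max_iH_{ii}\to0$ and that the first entry of $D_n$ is zero. Then $\mathbb P(\theta_n\in I_n)$ is given by (1.3).*

**Example 5.1.** Let $n$ run through the powers of 2, and let $X$ be an $n\times n$ Hadamard matrix whose first column consists of ones. Fix $c\in(0,1/2)$ and take
$$p_0=\lfloor n^c\rfloor,\qquad \beta_1=\dots=\beta_{p_0}=1,\qquad \lambda_n=n^{3/4-c/2},\qquad\theta_n=\beta_2.$$
Let the errors be uniform on $[-1,1]$, so that $\gamma=0$ and $\kappa=-6/5$.

Here $C_n=I$, $|x_{ij}|=1$, and the errors are bounded and have a density. Also $\lambda_n/\sqrt n\to\infty$ and $\lambda_np_0/n\to0$, both at polynomial rates. Hence, for all large $n$, our assumptions hold, and so do those of both parts of Theorem 6 of DCL. Since $H_{ii}=p_0/n$ and $\bar a_4=1$, Corollary 1 gives
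$$\mathbb P(\theta_n\in I_n)=1-\alpha-\big\{\tfrac25z(z^2-3)\phi(z)+o(1)\big\}n^{c-2}.$$
The error is not $O(n^{-2})$ at any level with $z^2\ne3$.

**Remark 5.1.** The proof in DCL writes the error of the Bootstrap quantile as $-n^{-3/2}V_{n,\alpha}$ and treats $V_{n,\alpha}$ as centered. In general it is centered at a quantity of order $p_0/\sqrt n$. The fluctuations of $V_{n,\alpha}$ cancel between the two tails, as in Hall (1988), but the contributions of its center add up.

**Remark 5.2.** The usual adjustments divide the $i$th residual by $(1-H_{ii})^{1/2}$ or by $1-H_{ii}$ (cf. El Karoui and Purdom (2018)). In Example 5.1 they multiply all residuals by a common factor tending to one. Studentization cancels this factor, so the coverage expansion is unchanged.

**Remark 5.3.** The leading term in (1.3) vanishes if $\bar a_3\to0$ and $\bar a_4\to3$, that is, if the weights resemble a normal sample. This parallels the robustness found by Box and Watson (1962). Simulations with Gaussian designs are therefore unlikely to reveal the effect.

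### 5.2. Results on symmetric CIs based on the reweighted RB

**Theorem 3.** *Suppose that (A.1)–(A.6) hold. Then*
$$\mathbb P(\theta_n\in\tilde I_n)=1-\alpha+O(n^{-2}).$$
*Moreover, with probability $1-O(n^{-2})$, we have $\max_i|n\pi_i-1|=O(p_0/n)$, and the ratio of the lengths of $\tilde I_n$ and $I_n$ is $1+O(p_0/n^2)$.*

Thus Hall's fixed dimensional rate is attained with almost $n/\log n$ active covariates, at essentially no cost in length.

### 5.3. Results on one-sided CIs

**Theorem 4.** *Suppose that (A.1)–(A.6) hold, and let $\Phi(z)=1-\alpha$. Then*
$$\begin{aligned}
\mathbb P(\theta_n\in J_n)&=1-\alpha+(1-\rho_3)\gamma q_1(z)\phi(z)+O(n^{-1}),\\
\mathbb P(\theta_n\in\tilde J_n)&=1-\alpha+O(n^{-1}).
\end{aligned}$$
*Under the conditions of Corollary 1, the extra term for $J_n$ equals $-p_0n^{-3/2}\{\gamma\bar a_3(z^2-1)\phi(z)/4+o(1)\}$.*

So the ordinary RB keeps the one-sided rate $O(n^{-1})$ when $p_0=O(\sqrt n)$, and in general no further. The reweighted RB keeps it throughout (A.6). We make no claim about the Perturbation Bootstrap or about heteroscedastic errors.

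## 6. Proofs

### 6.1. Notation

Write $d=p_0$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. All statements are for large $n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. By (A.3), $\sum|a_j|^k\le Cn^{1-k/2}$ for $1\le k\le6$.

By (A.6) we can choose $\ell_n\to\infty$ with $\ell_nd\log n=o(n)$. Put $\omega_n=n^{\ell_n}$. Then $\omega_n^{-1}$ is negligible and $\omega_n^d=e^{o(n)}$.

For $u\in\mathbb R^4$ let $P_u(x)=\sum_{k=1}^4u_kx^k$. Given constants $c_0>0$ and $b_1,b_2,\dots$, let $\mathcal F_n$ be the class of laws $F$ with mean 0, variance 1, $\int|x|^rdF\le b_r$ for all $r$, and
$$\Big|\int e^{iP_u}dF\Big|\le1-c_0\min(|u|^2,1)\qquad\text{for }|u|\le\omega_n. \tag{6.1}$$
Letting $u\to0$ along a ray gives
$$\operatorname{Var}_F(P_u)\ge2c_0|u|^2\qquad\text{for all }u. \tag{6.2}$$
Hence the Gram matrix of $1,x,\dots,x^4$ under $F$ has eigenvalues bounded away from zero.

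We will use the following *shift property*. For $|v|\le3$, passing from $P_u(x)$ to $P_u(x-v)$ changes the nonconstant coefficients by a bounded triangular matrix with unit diagonal. It therefore changes both $|u|$ and $|(u_2,u_3,u_4)|$ by at most constant factors.

In Section 6.2, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'$ has iid coordinates with an arbitrary law $F\in\mathcal F_n$, and $\gamma,\kappa$ refer to $F$. All bounds are uniform over $\mathcal F_n$. Put
$$e=M\varepsilon,\qquad S_k=\frac1n\sum_ie_i^k,\qquad\Delta_k=S_k-\mathbb ES_k,\qquad\Delta=(\Delta_2,\Delta_3,\Delta_4)',$$
$$L=a'\varepsilon,\qquad V=\frac{\varepsilon'M\varepsilon}{m}-1=\frac nm\Delta_2,\qquad R=\frac{L}{\sqrt{1+V}}.$$
Write $H=UU'$, where $U$ is $n\times d$ with orthonormal columns. If $|v|\le2\sqrt n$, then $|(Uv)_i|\le3$ for at least $n/2$ indices $i$. By Rosenthal's inequality, $\|e_i\|_r\le C_r$ and $\mathbb P(|\varepsilon|^2>2n)$ is negligible.

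Finally, $W=\sum_JW_J$ denotes the Hoeffding decomposition of a function $W$ of $\varepsilon$. If $W$ is a polynomial of degree at most $q$, then so is each $W_J$, and $W_J=0$ for $|J|>q$.

### 6.2. Preliminary lemmas

**Lemma 1.** *Let $r\ge2$. If $W$ is a polynomial in $\varepsilon$ of degree at most 4, then $\|W\|_r\le C_r\|W\|_2$. Also $\|\Delta_k\|_r\le C_rn^{-1/2}$ for $k=2,3,4$. If $F$ is the law of $\epsilon_1/\sigma$, both statements hold for every fixed degree and every fixed $k\ge2$.*

**Proof.** Burkholder's and Minkowski's inequalities give $\|\sum Z_j\|_r^2\le C_r\sum\|Z_j\|_r^2$ for martingale differences $Z_j$. Apply this after grouping the $W_J$ by their largest index, then by their second largest index, and so on. This gives $\|W\|_r^2\le C\sum_J\|W_J\|_r^2$.

Each $W_J$ is a polynomial in at most four variables. By the bound on the Gram matrix, its coefficients are at most $C\|W_J\|_2$. Hence $\|W_J\|_r\le C\|W_J\|_2$, and orthogonality proves the first claim. Under (A.5) the error law has infinite support, so its Gram matrices of all orders are nonsingular, and the same argument covers every degree.

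It remains to show that $\operatorname{Var}(\sum_ie_i^k)\le Cn$. Let $e_i^{(j)}=e_i-M_{ij}\varepsilon_j$, which is independent of $\varepsilon_j$. Put
$$B_j=\sum_iM_{ij}e_i^{k-1},\qquad B_j^0=\sum_iM_{ij}(e_i^{(j)})^{k-1}.$$
Taylor's formula gives $\sum_ie_i^k-\sum_i(e_i^{(j)})^k=k\varepsilon_jB_j^0+\Lambda_j$, with
$$|\Lambda_j|+|B_j-B_j^0|\le C\sum_iM_{ij}^2(1+|e_i|+|\varepsilon_j|)^k.$$
The right side is bounded in $L^2$. As $M$ is a projection, $\sum_jB_j^2\le\sum_ie_i^{2k-2}$. The Efron–Stein inequality now bounds the variance by $C\sum_j(\mathbb EB_j^2+1)\le Cn$. ∎

**Lemma 2.** *Let $Y=(L,\sqrt n\Delta')'$. Then $\mathbb Ee^{i\xi'Y}$ is negligible, uniformly for $n^{1/10}\le|\xi|\le n^3$.*

**Proof.** Write $\bar\xi=(\xi_2,\xi_3,\xi_4)$.

*Case 1: $|\bar\xi|\le n^{3/4}$.* Put $\iota_j=\sum_{k=1}^4\sum_{J\ni j}\|(Y_k)_J\|_2^2$. By Lemma 1, $\sum_j\iota_j\le C$. Let $\mathcal G$ be the set of $j$ with
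$$a_j^2\ge1/(2n),\qquad H_{jj}\le1/4,\qquad\iota_j\le C_1/n.$$
By the Cauchy–Schwarz inequality, at least $1/(4A_4)\ge cn$ indices meet the first requirement. At most $4d$ violate the second. So $|\mathcal G|\ge c'n$ if $C_1$ is large enough.

Let $\vartheta=\min(|\xi|,\sqrt n)$. For $B\subset\mathcal G$ of size $\lceil n^{21/20}/\vartheta^2\rceil$, which is $o(n)$, put
$$\Lambda=\sum_{|J\cap B|\ge2}(\xi'Y)_J.$$
The statistic $L$ contributes nothing to $\Lambda$. For uniformly random $B$, a set $J$ of size at most 4 has $|J\cap B|\ge2$ with probability at most $6(|B|/|\mathcal G|)^2$. We can therefore fix $B$ with
$$\|\Lambda\|_2\le C|B||\bar\xi|/n\le Cn^{-1/20}.$$
By Lemma 1, the same bound holds in each $L^r$.

Let $\mathcal B=\sigma(\varepsilon_i:i\notin B)$ and $g_j=\mathbb E(Y\mid\mathcal B,\varepsilon_j)-\mathbb E(Y\mid\mathcal B)$. Then
$$\xi'Y=\mathbb E(\xi'Y\mid\mathcal B)+\sum_{j\in B}\xi'g_j+\Lambda .$$
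Given $\mathcal B$, the variable $\xi'g_j$ equals a constant plus $P_u(\varepsilon_j)$, where $u=n^{-1/2}\Gamma_j\xi$. Since $Y_k$ has degree $k$, the $\mathcal B$-measurable matrix $\Gamma_j$ is triangular, with diagonal
$$\sqrt na_j,\qquad M_{jj},\qquad\sum_iM_{ij}^3,\qquad\sum_iM_{ij}^4.$$
For $j\in\mathcal G$ these entries are bounded away from zero in absolute value. For the third, use $\sum_{i\ne j}M_{ij}^2\le1/4$ to get $\sum_iM_{ij}^3\ge(3/4)^3-(1/4)^{3/2}$.

By (6.2), $\|\Gamma_j\|^2\le Cn\,\mathbb E(|g_j|^2\mid\mathcal B)$. Since $\mathbb E|g_j|^2\le\iota_j\le C_1/n$, Lemma 1 shows that $\|\Gamma_j\|$ has bounded moments of every order. So, outside a $\mathcal B$-measurable event of negligible probability, $\max_{j\in B}\|\Gamma_j\|\le n^{1/240}$. In that case
$$|\Gamma_j\xi|\ge\frac{|\det\Gamma_j|}{\|\Gamma_j\|^3}|\xi|\ge cn^{-1/80}|\xi|,$$
and (6.1) gives
$$|\mathbb E(e^{i\xi'g_j}\mid\mathcal B)|\le1-cn^{-41/40}\vartheta^2. \tag{6.3}$$

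Fix $N$ and replace $e^{i\Lambda}$ by $\sum_{l<N}(i\Lambda)^l/l!$. The error in expectation is $O(n^{-N/20})$. Each $\Lambda^l$ is a sum of at most $n^{4l}$ products of Hoeffding components. Each product involves at most $4l$ coordinates and has $L^2$ norm at most $Cn^{3l}$.

Condition on $\mathcal B$ and on those coordinates. By (6.3), the remaining indices of $B$ contribute a factor of modulus at most $\exp(-cn^{1/40})$. On the exceptional event use the Cauchy–Schwarz inequality. Thus $\mathbb Ee^{i\xi'Y}=O(n^{-N/20})$ for every $N$.

*Case 2: $|\bar\xi|>n^{3/4}$.* For $v\in\mathbb R^d$ put
$$\Psi(v)=\xi_1L+n^{-1/2}\sum_i\sum_{k=2}^4\xi_k\{\varepsilon_i-(Uv)_i\}^k.$$
Then $\xi'Y$ equals $\Psi(U'\varepsilon)$ up to a constant.

Let $W\in\mathbb R^d$ be independent of $\varepsilon$, with iid coordinates having a Schwartz density whose characteristic function vanishes outside $[-1,1]$. Put $b=\omega_n^{1/2}$ and $\hat v=U'\varepsilon+W/b$. By the mean value theorem, $\mathbb E|\Psi(\hat v)-\Psi(U'\varepsilon)|\le n^C/b$, which is negligible. So is $\mathbb P(|\hat v|>2\sqrt n)$.

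Given $\varepsilon$, the density of $\hat v$ at $v$ is
$$(2\pi)^{-d}\int_{[-b,b]^d}\mathbb E(e^{iw'W/b})\,e^{iw'(U'\varepsilon-v)}\,dw.$$
Consequently,
$$\big|\mathbb E\,e^{i\Psi(\hat v)}\mathbf 1(|\hat v|\le2\sqrt n)\big|\le(4b\sqrt n)^d\sup_{v,w}\big|\mathbb E\exp\{i\Psi(v)+i(Uw)'\varepsilon\}\big|,$$
where the supremum is over $|v|\le2\sqrt n$ and $w\in[-b,b]^d$.

The last expectation factorizes over the observations, and $w$ affects only the linear coefficients. At least $n/2$ indices have $|(Uv)_i|\le3$. By the shift property, each of their factors has modulus $|\int e^{iP_u}dF|$ with
$$1\le cn^{1/4}\le|u|\le Cn^3+b\sqrt d\le\omega_n.$$
By (6.1), the whole bound is at most $e^{o(n)}(1-c_0)^{n/2}$. ∎

For the next two results let $\zeta=it$. We write $\tilde O(b)$ for a term bounded by $Cb(1+|t|)^C$. The symbol $\mathrm{odd}$ stands for an odd polynomial in $\zeta$ with bounded degree and bounded real coefficients, which may change from place to place.

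**Lemma 3.** *The following hold for $|t|\le n^{1/10}$.*

*(a) If $W$ is a complex polynomial in $\varepsilon$ of degree at most $q$, then $|\mathbb EWe^{\zeta L}|\le C_q\|W\|_2(1+|t|)^qe^{-t^2/4}$.*

*(b) We have*
$$\mathbb Ee^{\zeta L}=e^{-t^2/2}\Big\{1+\frac{\gamma A_3\zeta^3}6+\frac{\kappa A_4\zeta^4}{24}+\frac{\gamma^2A_3^2\zeta^6}{72}+n^{-3/2}\mathrm{odd}+|t|\tilde O(n^{-2})\Big\}.$$

*(c) Up to errors $e^{-t^2/4}\tilde O(n^{-2})$,*
$$\begin{aligned}
\mathbb EVe^{\zeta L}&=e^{-t^2/2}\{\gamma A_1\zeta+\tfrac12\kappa A_2\zeta^2+\tfrac16\gamma^2A_1A_3\zeta^4+n^{-3/2}\mathrm{odd}\},\\
\mathbb EV^2e^{\zeta L}&=e^{-t^2/2}\{\kappa A_0+2/m+\gamma^2A_1^2\zeta^2+n^{-3/2}\mathrm{odd}\},\\
\mathbb EV^3e^{\zeta L}&=e^{-t^2/2}n^{-3/2}\mathrm{odd}.
\end{aligned}$$

*(d) There is a bounded real vector $\mathbf c$, not depending on $t$, such that*
$$\mathbb E\Delta e^{\zeta L}=n^{-1/2}\mathbf c\,\zeta e^{-t^2/2}+e^{-t^2/4}\tilde O(n^{-1}).$$

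**Proof.** Since $\max_j|a_j|\le Cn^{-1/3}$, we have $\max_j|ta_j|\to0$. Put $\varphi_j=\mathbb Ee^{\zeta a_j\varepsilon_j}$ and $\psi=\prod_j\varphi_j$. Expanding $\sum_j\log\varphi_j$ to fifth order, with remainder $O(t^6n^{-2})$, proves (b). It also gives $|\psi|\le e^{-t^2/4}$ and $|\varphi_j|\ge1/2$.

The Hoeffding component $(e^{\zeta L})_J$ equals $\prod_{j\in J}(e^{\zeta a_j\varepsilon_j}-\varphi_j)\prod_{j\notin J}\varphi_j$. Its squared $L^2$ norm is at most $|\psi|^2\prod_{j\in J}(4t^2a_j^2)$. Summing over $|J|\le q$ and applying the Cauchy–Schwarz inequality proves (a).

Define $\mathbb E_\zeta W=\mathbb E(We^{\zeta L})/\psi$. This is integration against a product of complex measures of total mass one. The algebraic identities for moments and cumulants of independent variables therefore apply to it. Let $\kappa_r$ be the cumulants of $F$, and let $k_{rj}$ be the $r$th cumulant of $\varepsilon_j$ under $\mathbb E_\zeta$. For fixed $r$ and $N$,
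$$k_{rj}=\sum_{l<N}\kappa_{r+l}(\zeta a_j)^l/l!+O(|ta_j|^N). \tag{6.4}$$
Let $\mu=(k_{11},\dots,k_{1n})'$. Because $Ma=0$,
$$|M\mu|=|M(\mu-\zeta a)|\le Ct^2n^{-1/2}. \tag{6.5}$$

Define $\tilde V$ and $\tilde S_k$ as $V$ and $S_k$, with $\varepsilon-\mu$ in place of $\varepsilon$. By (6.5),
$$\|V-\tilde V\|_r=\tilde O(n^{-3/2}),\qquad\|S_k-\tilde S_k\|_2=\tilde O(n^{-1}).$$
By (a) and Lemma 1, we may thus use $\tilde V$ in the last two lines of (c), and $\tilde S_k$ in (d). We may also use $\tilde V$ in the first line of (c), because $\mathbb E_\zeta(V-\tilde V)=\mu'M\mu/m=\tilde O(n^{-2})$.

By (6.4), the first two cumulants of $\tilde V$ under $\mathbb E_\zeta$ are
$$\frac1m\sum_jM_{jj}(k_{2j}-1)=\gamma A_1\zeta+\tfrac12\kappa A_2\zeta^2+n^{-3/2}\mathrm{odd}+\tilde O(n^{-2}),$$
$$\frac1{m^2}\Big\{\sum_jM_{jj}^2k_{4j}+2\sum_{i,j}M_{ij}^2k_{2i}k_{2j}\Big\}=\kappa A_0+\frac2m+n^{-3/2}\mathrm{odd}+\tilde O(n^{-2}).$$
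The third cumulant is $m^{-3}$ times
$$\sum_jM_{jj}^3k_{6j}+12\sum_{i,j}M_{ii}M_{ij}^2k_{4i}k_{2j}+\sum_{i,j}(6M_{ii}M_{ij}M_{jj}+4M_{ij}^3)k_{3i}k_{3j}+8\operatorname{tr}\{(M\operatorname{diag}(k_{2j}))^3\}.$$
Each term is $O(n)$, since $\|M\|\le1$, $\sum_{i,j}M_{ij}^2=m$ and the $k_{rj}$ are bounded. Passing from cumulants to moments and multiplying by (b) proves (c).

For (d), the second, third and fourth moments of $(M(\varepsilon-\mu))_i$ under $\mathbb E_\zeta$ are
$$\sum_jM_{ij}^2k_{2j},\qquad\sum_jM_{ij}^3k_{3j},\qquad\sum_jM_{ij}^4k_{4j}+3\Big(\sum_jM_{ij}^2k_{2j}\Big)^2. \tag{6.6}$$
Insert (6.4) with $N=2$. Use $\sum_jM_{ij}^2\le1$, and $n^{-1}\sum_{i,j}M_{ij}^2|a_j|^l\le n^{-l/2}$ for $l=1,2$. This gives
$$\mathbb E_\zeta\tilde S_k=\mathbb ES_k+n^{-1/2}c_k\zeta+\tilde O(n^{-1}),$$
with $c_k$ real and bounded. Multiplying by (b) completes the proof. ∎

The next result allows the critical value to depend on the residual moments. Denote the approximation in Theorem 1 by
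$$E_F(x)=\Phi(x)+\phi(x)\{\gamma q_1(x)+Q(x;\gamma,\kappa)+n^{-3/2}q_4(x)\}.$$

**Proposition 1.** *Let $x$ range over a compact set and let $0\le\tau\le1$. Let $g=g_n$ be a real function on a fixed neighborhood of $0\in\mathbb R^3$, with $g(0)=0$ and with derivatives of each order bounded uniformly in $n$. Then*
$$\mathbb P\{R\le x+\tau g(\Delta)\}=E_F(x)+\tau n^{-1/2}x\phi(x)\,\mathbf c'\nabla g(0)+O(n^{-2}+\tau/n).$$
*The same holds with strict inequality. The polynomial $q_4$ is even, has bounded degree and coefficients, and depends only on $F$ and the design.*

**Proof.** Let $\chi$ be a smooth cutoff, equal to 1 near the origin and supported in a sufficiently small fixed ball. For $y=(y_2,y_3,y_4)$ put
$$f(y)=\chi(y)\big[(1+ny_2/m)^{1/2}\{x+\tau g(y)\}-x\big],\qquad Z=L-f(\Delta).$$
By Lemma 1, the event of interest differs from $\{Z\le x\}$ by an event of negligible probability. In particular, the values of $g$ away from the origin are immaterial.

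We use Esseen's inequality (cf. Petrov (1975), Chapter V). If $\Xi$ has bounded variation, limits 0 and 1 at $\mp\infty$, and Fourier–Stieltjes transform $\hat\Xi$, it gives
$$\sup_y|\mathbb P(Z\le y)-\Xi(y)|\le C\int_{|t|\le n^2}\frac{|\mathbb Ee^{\zeta Z}-\hat\Xi(t)|}{|t|}\,dt+Cn^{-2}\sup|\Xi'|. \tag{6.7}$$

First let $n^{1/10}\le|t|\le n^2$. Write $\chi(y)e^{-\zeta f(y)}=\int h_t(w)e^{iw'y}dw$. Integration by parts gives $|h_t(w)|\le C_k\min\{1,(|t|/|w|)^k\}$ for every $k$. Up to a negligible term,
$$\mathbb Ee^{\zeta Z}=\int h_t(w)\,\mathbb Ee^{i(tL+w'\Delta)}\,dw.$$
The part $|w|\le n^3$ is negligible by Lemma 2. The part $|w|>n^3$ is negligible by the bound on $h_t$.

Now let $|t|\le n^{1/10}$. Replace $e^{-\zeta f(y)}$ by its Taylor polynomial of degree 4 in $y$. The remainder is at most $C|t|(1+|t|)^4|y|^5$. By Lemma 1, it contributes $O(n^{-5/2}n^{1/2})=O(n^{-2})$ to the integral in (6.7). At $y=\Delta$, the Taylor polynomial equals
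$$1-\zeta x\Big(\frac V2-\frac{V^2}8+\frac{V^3}{16}\Big)+\zeta^2x^2\Big(\frac{V^2}8-\frac{V^3}{16}\Big)-\frac{\zeta^3x^3V^3}{48}-\zeta\tau\nabla g(0)'\Delta \tag{6.8}$$
plus further monomials in $\Delta$. Those of degree 4 have coefficients $|t|\tilde O(1)$, and those of degree 2 or 3 have coefficients $|t|\tilde O(\tau)$. By Lemmas 1 and 3(a), they contribute $O(n^{-2}+\tau/n)$ to the integral.

Multiply (6.8) by $e^{\zeta L}$ and apply Lemma 3(b)–(d). Up to $|t|e^{-t^2/4}\tilde O(n^{-2}+\tau/n)$, the expectation is $e^{-t^2/2}$ times a polynomial in $\zeta$ with bounded real coefficients and constant term 1. Take this product as $\hat\Xi$. It is negligible for $|t|\ge n^{1/10}$, so the right side of (6.7) is $O(n^{-2}+\tau/n)$.

Let $\mathrm{He}_k$ denote the Hermite polynomials. The function $\zeta^ke^{-t^2/2}$ is the transform of $-\mathrm{He}_{k-1}\phi$. Hence $\{\Xi(x)-\Phi(x)\}/\phi(x)$ equals
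$$\begin{aligned}
&-\frac{\gamma A_3}6\mathrm{He}_2-\frac{\kappa A_4}{24}\mathrm{He}_3-\frac{\gamma^2A_3^2}{72}\mathrm{He}_5+\frac x2\Big(\gamma A_1x+\frac{\kappa A_2}2\mathrm{He}_2+\frac{\gamma^2A_1A_3}6\mathrm{He}_4\Big)\\
&-\Big(\kappa A_0+\frac2m\Big)\frac{x+x^3}8-\frac{\gamma^2A_1^2}8(x\mathrm{He}_2+x^2\mathrm{He}_3)+n^{-3/2}q_4(x)+\tau n^{-1/2}x\,\mathbf c'\nabla g(0),
\end{aligned}$$
with all polynomials evaluated at $x$. The polynomial $q_4$ comes from terms $(\zeta x)^k\zeta^l$ with $l$ odd. These produce $x^k\mathrm{He}_{k+l-1}(x)$, which is even. Collecting terms gives the stated formula. Continuity of $\Xi$ gives the version with strict inequality. ∎

From now on $\varepsilon_i=\epsilon_i/\sigma$, and $F_0$ is its law. Let $\hat F$ and $\tilde F$ put masses $1/n$ and $\pi_i$ at the points $e_i/\sqrt{S_2}$, where (2.2) is computed from the true active set.

**Lemma 4.** *The constants defining $\mathcal F_n$ can be chosen so that $F_0\in\mathcal F_n$ and, with probability $1-O(n^{-2})$,*
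$$\tfrac12\le S_2\le2,\qquad\max_i|n\pi_i-1|\le Cd/n,\qquad\hat F,\tilde F\in\mathcal F_n.$$

**Proof.** If $|\int e^{iP_u}dF_0|=1$ for some $u\ne0$, the same holds for all integer multiples of $u$, contrary to (A.5). By continuity and (A.5),
$$\sup_{|u|\ge c}\Big|\int e^{iP_u}dF_0\Big|<1\qquad\text{for every }c>0. \tag{6.9}$$
In particular $(x,x^2,x^3,x^4)$ has a nonsingular covariance matrix under $F_0$. A Taylor expansion at $u=0$ now gives (6.1) for $F_0$.

By (A.2), $\hat F$ has mean zero. Lemma 1 gives $\mathbb E\Delta_k^4\le C_kn^{-2}$ for each $k\geq2$. Apply Markov's inequality at the levels $(2^kC_k)^{1/4}$ and sum over $k$. With probability $1-O(n^{-2})$, all the $S_k$ are then simultaneously bounded by constants depending only on $k$.

Since $n^{-1}\sum_i\mathbb E(e_i-\varepsilon_i)^2=d/n\to0$, we have $\mathbb ES_k\to\int x^kdF_0$. Also $|\Delta_k|\le n^{-1/4}$ for $2\le k\le8$, outside an event of negligible probability. Thus $1/2\le S_2\le2$, and the first eight moments of $\hat F$ are within $o(1)$ of those of $F_0$. A Taylor expansion gives (6.1) for $\hat F$ on a fixed ball $|u|\le u_0$.

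For larger $u$ consider
$$f(u,v)=\frac1n\sum_j\exp\{iP_u(\varepsilon_j-(Uv)_j)\},\qquad u_0/4\le|u|\le4\omega_n,\quad|v|\le2\sqrt n.$$
By (6.9) and the shift property, $|\mathbb Ef(u,v)|\le1-c_1$ for some $c_1>0$. On $\{|\varepsilon|^2\le2n\}$, the function $f$ is Lipschitz with constant at most $\omega_n^2$. Its domain has an $\omega_n^{-3}$-net with at most $(C\omega_n^4)^{d+4}=e^{o(n)}$ points.

Hoeffding's inequality and a union bound give $\sup|f|\le1-c_1/2$, outside an event of negligible probability. Now take $v=U'\varepsilon$ and replace $u_k$ by $u_kS_2^{-k/2}$. This proves (6.1) for $\hat F$.

For $k=2,3,4$ we have $\sum_iM_{ii}^k=n+O(d)$ and $\sum_{i\ne j}|M_{ij}|^k\le d$. Hence
$$\rho_3-1,\quad\rho_4-1,\quad\nu\quad\text{are all }O(d/n), \tag{6.10}$$
and so are $\tilde\gamma-\hat\gamma$ and $\tilde\kappa-\hat\kappa$. For a unit vector $w\in\mathbb R^5$,
$$c\le\Big\{\frac1n\sum_i(w'\mathbf r_i)^2\Big\}^2\le(w'Gw)\,\frac1n\sum_i(w'\mathbf r_i)^2(1+r_i^4)\le C\,w'Gw.$$
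So $G^{-1}$ is bounded. Since $|\mathbf r_i|/(1+r_i^4)$ is bounded too, $\max_i|n\pi_i-1|\le Cd/n$.

It follows that $\hat F/2\le\tilde F\le3\hat F/2$ as measures. Thus $\tilde F\in\mathcal F_n$ after halving $c_0$ and enlarging the $b_r$. ∎

**Lemma 5.** *Let $b\in\mathbb R^p$ have the same signs and zeros as $\beta$, with*
$$\min_{j\in\mathcal A}|b_j|\ge(\lambda_n/2n)\|C_{11}^{-1}s\|_\infty+K_n/\sqrt n.$$
*Let $y^\circ=Xb+\sigma_0\varepsilon^\circ$, where $0<\sigma_0\le2\sigma$ and the $\varepsilon_i^\circ$ are iid with a law in $\mathcal F_n$. Let $\check b$ be the least squares estimator on $\mathcal A$. Outside an event of uniformly negligible probability, $\|\check b-b\|_\infty<K_n/\sqrt n$, and the LASSO solution for $y^\circ$ is unique, has support $\mathcal A$ and equals $\check b-(\lambda_n/2n)C_{11}^{-1}s$ there.*

**Proof.** Consider the $p$ vectors $w$ given by the columns of $n^{-1/2}X_1C_{11}^{-1}$ and the inactive columns of $n^{-1/2}MX$. By (A.2), each has $|w|^2\le K$.

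Truncate the $\varepsilon_i^\circ$ at $n^{\delta/2}$. The probability that this changes any of them is negligible, and so is the change in their mean. By Hoeffding's inequality, $\max_w\sigma_0|w'\varepsilon^\circ|<\eta K_n/2$, except with probability $2p\exp(-cn^\delta\log p)$ plus a negligible term. This probability is negligible.

On that event $\|\check b-b\|_\infty<K_n/\sqrt n$, so the proposed solution $t$ has signs $s$ and satisfies $X_1'(y^\circ-Xt)=\lambda_ns/2$. For an inactive column $X_{\cdot j}$, (A.1) and (A.4) give
$$|X_{\cdot j}'(y^\circ-Xt)|\le\sigma_0|X_{\cdot j}'M\varepsilon^\circ|+(1-\eta)\lambda_n/2<\lambda_n/2 .$$
These are the KKT conditions for (1.2). Strict inequality and the full rank of $X_1$ give uniqueness (cf. Wainwright (2009)). ∎

### 6.3. Proofs of the main results

**Proof of Theorem 1.** Apply Lemma 5 with $b=\beta$. Outside an event of negligible probability, $\hat{\mathcal A}=\mathcal A$, $\hat s=s$ and
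$$\breve R_n=\sqrt nD_n(\check\beta_n-\beta)/\hat\sigma_n=\varsigma_nR.$$
Now apply Proposition 1 with $F=F_0$ and $\tau=0$. ∎

**Proof of Theorems 2 and 3.** Let $x$ lie in a compact subset of $(0,\infty)$. Subtract the strict version of Proposition 1 for $(-x,-g)$ from the version for $(x,g)$. The even polynomials cancel, and so do the terms in $\nabla g(0)$. For $\tau\le1/n$ this gives
$$\mathbb P\{|R|\le x+\tau g(\Delta)\}=2\Phi(x)-1+2\phi(x)Q(x;\gamma,\kappa)+O(n^{-2}), \tag{6.11}$$
uniformly over $\mathcal F_n$.

Let $\mathcal E$ be the event on which the conclusions of Lemma 4, and of Lemma 5 with $b=\beta$, hold. Then $\mathbb P(\mathcal E^c)=O(n^{-2})$. Let $F^\circ$ be $\hat F$ for the RB and $\tilde F$ for the reweighted RB. Denote its skewness and excess kurtosis by $\gamma^\circ$ and $\kappa^\circ$.

On $\mathcal E$, (A.4) shows that Lemma 5 applies conditionally on the data, with $b=\check\beta_n$, $\sigma_0=\hat\sigma_n$ and error law $F^\circ$. So, with negligible conditional probability of failure, $\dot\beta_n^*$ is the least squares estimator on $\mathcal A$. In that case $\breve R_n^*$ is $\varsigma_n$ times the statistic $R$ computed from an iid sample from $F^\circ$.

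Apply (6.11) to $F^\circ$ with $\tau=0$, at the two points $z-Q(z;\gamma^\circ,\kappa^\circ)\pm Cn^{-2}$. The coefficients of $Q$ are $O(n^{-1})$. For a large enough constant $C$, the two probabilities therefore lie on opposite sides of $1-\alpha$. Hence, on $\mathcal E$, the Bootstrap quantile $\varsigma_nh^\circ$ of $|\breve R_n^*|$ satisfies
$$|h^\circ-z+Q(z;\gamma^\circ,\kappa^\circ)|\le Cn^{-2}, \tag{6.12}$$
with a non-random constant $C$.

By (6.6) at $t=0$,
$$\mathbb ES_2=\frac mn,\qquad\mathbb ES_3=\frac\gamma n\sum_{i,j}M_{ij}^3,\qquad\mathbb ES_4=\frac\kappa n\sum_{i,j}M_{ij}^4+\frac3n\sum_iM_{ii}^2.$$
On $\mathcal E$ we have $\hat\gamma=S_3/S_2^{3/2}$ and $\hat\kappa=S_4/S_2^2-3$. Thus $(\gamma^\circ,\kappa^\circ)$ is a smooth function of $\Delta$, with bounded derivatives near the origin. Its value at $\Delta=0$ is
$$(\bar\gamma,\bar\kappa)=\begin{cases}(\rho_3\gamma,\ \rho_4\kappa+3\nu)&\text{for the RB},\\(\gamma,\ \kappa)&\text{for the reweighted RB}.\end{cases} \tag{6.13}$$

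The function $g(\Delta)=n\{Q(z;\bar\gamma,\bar\kappa)-Q(z;\gamma^\circ,\kappa^\circ)\}$ therefore meets the conditions of Proposition 1. By (6.12), $h^\circ$ lies between $x_-+g(\Delta)/n$ and $x_++g(\Delta)/n$, where
$$x_\pm=z-Q(z;\bar\gamma,\bar\kappa)\pm Cn^{-2}.$$
On $\mathcal E$, the interval covers $\theta_n$ exactly when $|R|\le h^\circ$. Apply (6.11) to $F_0$ at $x_\pm$, with $\tau=1/n$. The coverage probability is
$$1-\alpha+2\phi(z)\{Q(z;\gamma,\kappa)-Q(z;\bar\gamma,\bar\kappa)\}+O(n^{-2}).$$

Inserting (6.13) gives both coverage formulas, and (6.10) gives the bound $O(p_0/n^2)$. The statement on the $\pi_i$ is part of Lemma 4. The statement on lengths follows from (6.12), because $\tilde\gamma-\hat\gamma$ and $\tilde\kappa-\hat\kappa$ are $O(d/n)$ on $\mathcal E$. ∎

**Proof of Corollary 1.** Let $h=\max_iH_{ii}$, so that $|H_{ij}|\le h$ and $d/n\le h$. Then $\sum_iM_{ii}^k=n-kd+O(hd)$. For $k=3,4$ we also have $\sum_{i\ne j}|M_{ij}|^k\le hd$. Hence
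$$\rho_k=1-\{k/2+o(1)\}d/n,\qquad\nu=o(d/n). \tag{6.14}$$
The vector $a'X_1$ is proportional to $D^{(1)}$, whose first entry is zero. So $\sum_ja_j=0$, and $A_1=o(n^{-1/2})$. Also $nA_0\to1$ and $nA_2\to1$. Therefore
$$nq_2(z)=\frac{3-\bar a_4}{24}(z^3-3z)+o(1),\qquad nq_3(z)=-\frac{\bar a_3^2}{72}(z^5-10z^3+15z)+o(1).$$
Substituting in Theorem 2 gives (1.3), since $n^{-2}=o(p_0/n^2)$. ∎

**Proof of Theorem 4.** On $\mathcal E$, Proposition 1 applied to $F^\circ$ shows that the Bootstrap quantile of $\breve R_n^*/\varsigma_n$ is within $C/n$ of $z-\gamma^\circ q_1(z)$. Now apply Proposition 1 to $F_0$, with
$$x=z-\bar\gamma q_1(z)\pm C/n,\qquad\tau=n^{-1/2},\qquad g(\Delta)=\sqrt n\,q_1(z)(\bar\gamma-\gamma^\circ).$$
The coverage probability is $1-\alpha+(\gamma-\bar\gamma)q_1(z)\phi(z)+O(n^{-1})$. The claims follow from (6.13), (6.14) and $A_1=o(n^{-1/2})$. ∎
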